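\documentclass[final,3p,times]{elsarticle}

\usepackage{algorithm,algpseudocode}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\Int}{\mathrm{Int}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{On the Complexity of Decomposability in Every Cyclic Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A specification is decomposable if it is the parallel composition of its projections to the local alphabets. For a specification given by a deterministic automaton with $N$ states, this property is PSPACE-complete in general, but can be verified in cubic time in the architecture of coordination control. We determine how the complexity depends on the architecture. Let $\kappa$ be the degree of cyclicity of the family of local alphabets. For every fixed architecture with $\kappa\ge 3$, we prove that decomposability is equivalent, under linear-time reductions, to emptiness of the intersection of $\kappa+1$ deterministic automata. For prefix-closed specifications, the same holds with a second parameter $\lambda\le\kappa$ in place of $\kappa$. Under the Strong Exponential Time Hypothesis, the optimal exponents of $N$ for these architectures are therefore $\kappa+1$ and $\lambda+1$. Under the Exponential Time Hypothesis, an arbitrary class of architectures has a polynomial test if and only if $\kappa$, respectively $\lambda$, is bounded on it. In particular, decomposability is PSPACE-complete on rings, where the prefix-closed case is cubic. We also discuss the relationship to coobservability, which remains PSPACE-complete in the coordination architecture if the plant is arbitrary.
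\end{abstract}
\begin{keyword}
  Discrete-event system \sep decomposability \sep coobservability \sep complexity dichotomy.
  \MSC 93C65 \sep 68Q45 \sep 68Q17
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}
  In supervisory control of discrete-event systems~\cite{RW87}, a large plant usually consists of components with local alphabets $E_1,\ldots,E_n$ that synchronize on shared events, whereas the specification is a single language $K$ over all events. Before supervisors can be designed locally, one has to know whether $K$ is determined by its projections to the local alphabets. This property was called separability by Willner and Heymann~\cite{WH91}. It is a special case of the decomposability of Rudie and Wonham~\cite{RW92}, and we use the latter name. The family of local alphabets is called a distribution, or informally an architecture.

  If $K$ is given by a deterministic automaton with $N$ states, the direct test of decomposability explores $N^{n+1}$ states. The problem is PSPACE-complete when the distribution is part of the input, even for prefix-closed languages~\cite{HS05,KM17}. Nevertheless, it is polynomial for pairwise disjoint alphabets~\cite{WH91}, and Komenda, Masopust, and van Schuppen~\cite{KMS12} showed that conditional decomposability, in which any two local alphabets meet exactly in the alphabet of a coordinator, can be tested in time cubic in $N$ and linear in $n$. They stressed that nothing comparable was known for general decomposability or for coobservability.

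  This raises the question of which architectures admit an efficient test. Lin et al.~\cite{LWSW17,LMWS19} state it as a basic problem. They generalize the method of~\cite{KMS12} to reductions of distributions, which replace one test by several tests with fewer alphabets, and they show that some distributions, such as rings, have no reduction. Their results give upper bounds and the limits of one method, but they do not exclude other algorithms. The hardness proofs of~\cite{HS05,KM17}, in turn, construct a distribution that suits the proof. To our knowledge, no lower bound was available for an arbitrarily prescribed architecture.

  In this paper, we answer the question. Every distribution can be cut into blocks in the way introduced by Gyssens and Paredaens for relational databases~\cite{GP84,Gy86,GJC94}. The largest number of alphabets in a block is the degree of cyclicity $\kappa$. We denote by $\lambda$ the largest number of alphabets of one block that contain a common event. For every distribution with $\kappa\ge3$, we prove that decomposability is linear-time equivalent to emptiness of the intersection of $\kappa+1$ deterministic automata, and of $\lambda+1$ automata if the specification is prefix-closed (Theorem~\ref{main}). The equivalence is unconditional, and so is the fact that shortest counterexamples have worst-case length $\Theta(N^{\kappa+1})$ and $\Theta(N^{\lambda+1})$, respectively. Under the Strong Exponential Time Hypothesis, $\kappa+1$ and $\lambda+1$ are the optimal exponents of the running time for each of these distributions. Under the Exponential Time Hypothesis, the tractable classes of distributions are exactly those on which the relevant parameter is bounded (Corollary~\ref{dichotomy}). Conditional decomposability belongs to the remaining case $\kappa=2$, for which we give only the cubic upper bound.

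  The upper bounds combine known ideas: the block decomposition of~\cite{GP84,Gy86}, the reductions of~\cite{LWSW17,LMWS19}, the renamed copies of the automaton used in~\cite{KMS12}, and event-by-event tests as in~\cite{RWi95}. Prefix-closedness was also exploited in~\cite{WH91,LWSW17}. The main contribution is the matching lower bound. It uses one scenario per component that only this component confuses with a reference scenario, a pattern familiar from the tableau of a join dependency~\cite{ABU79} and from~\cite{RYL03,LMWS19}. The difficulty is that no event may be added to the given alphabets. Two components may share a single event or none, and still all of them must receive the same binary word. In the prefix-closed case, moreover, no component may be able to run ahead of the others or misread a bit. We show that this can be arranged in every block with at least three alphabets, at a polynomial cost.

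  Section~\ref{preliminaries} fixes the notation and defines the two parameters. Section~\ref{test} gives the upper bounds. Section~\ref{bits} shows how bits are transmitted inside a block, and Section~\ref{complexity} proves the main results. Section~\ref{coobs} treats coobservability, and Section~\ref{conclusion} concludes.

\section{Preliminaries and definitions}\label{preliminaries}
  A {\em generator\/} $G$ is a deterministic finite automaton, and $L_m(G)$ is the language it marks. Missing transitions lead to a non-marked sink, which is counted among the states. The empty word is $\eps$, and $\overline{K}$ is the set of prefixes of words of $K$. For a set $X$ of events, the {\em projection\/} $P_X$ erases from a word all events outside $X$. We write $[n]=\{1,\ldots,n\}$.

  A {\em distribution\/} of an alphabet $E$ is a tuple $\Delta=(E_1,\ldots,E_n)$, $n\ge2$, of alphabets with union $E$, none of which is contained in another. The indices are called {\em components}. We put $P_i=P_{E_i}$, $\loc(e)=\{i\mid e\in E_i\}$, and $E_B=\bigcup_{i\in B}E_i$ for $B\subseteq[n]$.

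  \begin{definition}[Decomposability]
    For $K\subseteq E^*$, let
    \[
      K^\Delta=P_1(K)\parallel\cdots\parallel P_n(K)=\{w\in E^*\mid P_i(w)\in P_i(K)\text{ for all } i\in[n]\}\,.
    \]
    The language $K$ is {\em $\Delta$-decomposable\/} if $K=K^\Delta$. A word of $K^\Delta\setminus K$ is called a {\em witness}.
  \end{definition}

  As $K\subseteq K^\Delta$, decomposability means that there is no witness. An alphabet contained in another would not affect $K^\Delta$, so nothing is lost by excluding it.

  \begin{lemma}\label{closed}
    Let $K$ be prefix-closed. Every shortest witness has the form $we$ with $w\in K$ and $e\in E$. For $w\in K$, we have $we\in K^\Delta$ if and only if for every $i\in\loc(e)$ there is a word $v$ with $ve\in K$ and $P_i(v)=P_i(w)$.
  \end{lemma}
  \begin{proof}
    The language $K^\Delta$ is prefix-closed, and if it is nonempty, then $\eps\in K$. This gives the first claim. For $i\notin\loc(e)$, we have $P_i(we)=P_i(w)\in P_i(K)$. For $i\in\loc(e)$, a word of $K$ with projection $P_i(w)e$ can be cut after its last $e$.
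  \qed\end{proof}

  \begin{definition}[Blocks]\label{defblocks}
    A set $B\subseteq[n]$ {\em splits at $i$\/} into $B'$ and $B''$ if
    \[
      B'\cup B''=B,\qquad B'\cap B''=\{i\},\qquad |B'|,|B''|\ge2,\qquad E_{B'}\cap E_{B''}=E_i\,.
    \]
    Starting from $[n]$, replace a set by the two sets into which it splits as long as this is possible. The resulting sets are the {\em blocks}. With $B$ ranging over the blocks, put
    \[
      \kappa(\Delta)=\max_B |B|\,,\qquad \lambda(\Delta)=\max_B\,\max_{e\in E}|\loc(e)\cap B|\,.
    \]
    The distribution is {\em cyclic\/} if $\kappa(\Delta)\ge3$.
  \end{definition}

  A set $B$ splits at $i$ if and only if the graph on $B\setminus\{i\}$ that joins $j$ and $j'$ whenever $E_j\cap E_{j'}\not\subseteq E_i$ is disconnected. Hence the blocks can be computed in polynomial time. There are at most $n-1$ of them, because a split preserves $\sum_B(|B|-1)$. In database theory, the blocks are called minimal hinges and $\kappa$ is the degree of cyclicity~\cite{Gy86,GJC94}. We fix an arbitrary order of the splits. All our results hold for every order, so Corollary~\ref{length} below also shows that $\kappa$, and $\lambda$ for cyclic distributions, do not depend on it.

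  \begin{example}\label{ex1}
    In conditional decomposability, all pairwise intersections of the alphabets are equal. Every set of at least three components then splits, and $\kappa=2$. If every event belongs to at most two alphabets and the communication graph is connected, then the blocks are its biconnected components, including the bridges. Thus, the {\em ring\/} $E_i=\{a_i,a_{i+1}\}$, with indices modulo $n\ge3$, has $\kappa=n$ and $\lambda=2$. If one new event is added to all alphabets of the ring, then $\kappa=\lambda=n$.
  $\hfill\diamond$\end{example}

  Let $\Int_k$ be the problem whether $k$ given generators over $\{0,1\}$, with $M$ states in total, mark no common word. Two problems are {\em linear-time equivalent\/} if each has a many-one reduction to the other that runs, on a random-access machine, in time linear in the number of states. The Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\eta v})$. The Strong Exponential Time Hypothesis (SETH) implies that, for no $\eta>0$, CNF-SAT can be solved in time $2^{(1-\eta)v}$ times a polynomial~\cite{IP01}.

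  \begin{lemma}[\cite{Ko77,We16,FK17}]\label{known}
    If $k$ is part of the input, $\Int_k$ is PSPACE-complete. Under SETH, $\Int_k$ cannot be solved in time $O(M^{k-\eta})$ for any $k\ge2$ and $\eta>0$. Under ETH, for every $c$, there are only finitely many $k$ for which $\Int_k$ can be solved in time $O(M^c)$.
  \end{lemma}
  \begin{proof}
    The first claim is Kozen's theorem. We recall the argument for the other two. Divide the $v$ variables of a CNF formula into $k$ groups of size at most $\lceil v/k\rceil$. An input word lists, for each clause in turn, the binary name of a group and an assignment of all variables. The $i$th generator checks the format and stores the values of group $i$ from the first assignment. It verifies that these values are repeated in all assignments and satisfy every clause for which group $i$ is named. A common word exists if and only if the formula is satisfiable. Hence an $O(M^c)$ algorithm for $\Int_k$ solves CNF-SAT in time $2^{cv/k}$ times a polynomial.
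  \qed\end{proof}

\section{Test of decomposability by blocks}\label{test}
  In this section, we first reduce the test to the blocks and then describe the test of one block. The components outside a block are merged into those of the block, so that no projected generator has to be computed.

  \begin{lemma}\label{blocks}
    For every block $B$, a distribution $\Delta_B=(F_i)_{i\in B}$ of $E$ can be computed in polynomial time so that the following holds.
    \begin{enumerate}
      \item Every event belongs to at most $\lambda(\Delta)$ alphabets of $\Delta_B$.
      \item For every $K\subseteq E^*$, we have $K^{\Delta_B}\subseteq K^\Delta$. Moreover, $K$ is $\Delta$-decomposable if and only if it is $\Delta_B$-decomposable for all blocks $B$.
      \item If $K\subseteq E_B^*$, then $K$ has the same witnesses for $\Delta$ as for the distribution $(E_i)_{i\in B}$ of $E_B$.
    \end{enumerate}
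  \end{lemma}
  \begin{proof}
    With every set $B$ that arises during the splitting, we associate a map $\rho_B:[n]\to B$ that is the identity on $B$. For $B=[n]$, it is the identity. If $B$ splits at $i$ into $B'$ and $B''$, then $\rho_{B'}$ is $\rho_B$ followed by sending all of $B''$ to $i$, and $\rho_{B''}$ is defined symmetrically. Let $\Delta_B$ consist of the alphabets $F_i=\bigcup_{\rho_B(j)=i}E_j$, $i\in B$. We claim that
    \begin{equation}\label{shared}
      F_j\cap F_l=E_j\cap E_l\qquad\text{for distinct } j,l\in B\,.
    \end{equation}
    Assume this for $B$, and write $F_{B'}$ and $F_{B''}$ for the corresponding unions. The distribution $\Delta_{B'}$ consists of $F_{B''}$, with index $i$, and of $F_j$ for $j\in B'\setminus\{i\}$. For such $j$, we have $F_j\cap F_{B''}=E_j\cap E_{B''}=E_j\cap E_i$. Thus, (\ref{shared}) holds for $B'$, and by symmetry for $B''$. It implies item~1 and the incomparability of the alphabets of $\Delta_B$.

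    For item 2, it suffices to consider one split. Every alphabet of $\Delta_B$ is contained in an alphabet of $\Delta_{B'}$, so $K^{\Delta_{B'}}\subseteq K^{\Delta_B}$, and similarly for $B''$. Conversely, let $K$ be decomposable for both $\Delta_{B'}$ and $\Delta_{B''}$, and let $w\in K^{\Delta_B}$. Choose $v\in K$ with $P_{F_i}(v)=P_{F_i}(w)$. By~(\ref{shared}), $F_{B'}\cap F_{B''}=F_i$. The words $P_{F_{B'}}(v)$ and $P_{F_{B''}}(w)$ thus agree on their common alphabet and can be interleaved to a word $u$ with
    \[
      P_{F_{B'}}(u)=P_{F_{B'}}(v)\qquad\text{and}\qquad P_{F_{B''}}(u)=P_{F_{B''}}(w)\,.
    \]
    Then $u\in K^{\Delta_{B''}}=K$, and the second equality now gives $w\in K^{\Delta_{B'}}=K$.

    For item 3, every event of a word of $K^\Delta$ occurs in a word of $K$, so $K^\Delta\subseteq E_B^*$. By~(\ref{shared}), $E_j\cap E_B\subseteq E_{\rho_B(j)}$ for every $j\in[n]$. Hence, for $w\in E_B^*$, the condition $P_j(w)\in P_j(K)$ follows from the condition for $\rho_B(j)$.
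  \qed\end{proof}

  The next lemma is the renaming construction of~\cite{KMS12} for any number of copies.

  \begin{lemma}\label{product}
    Let $F_1,\ldots,F_m\subseteq E$, let $R_0,R\subseteq E^*$ be marked by generators with at most $N$ states, and let
    \[
      W=\{w\in R_0\mid P_{F_j}(w)\in P_{F_j}(R)\text{ for } j=1,\ldots,m\}\,.
    \]
    Then $W$ is the projection to $E$ of the intersection of $m+1$ languages marked by generators with at most $N$ states over at most $(m+1)|E|$ events. Emptiness of $W$ is decidable in time $O(m^2|E|N^{m+1})$, and if $W\neq\emptyset$, then $W$ contains a word of length less than $N^{m+1}$.
  \end{lemma}
  \begin{proof}
    Take the generator of $R_0$ and $m$ copies of the generator of $R$. In copy $j$, rename every event $e\notin F_j$ to a new event $(e,j)$. In each of the $m+1$ generators, add self-loops for all events outside its alphabet. A commonly marked word projects to a word of $W$. Conversely, if $w\in R_0$, $w_j\in R$, and $P_{F_j}(w_j)=P_{F_j}(w)$ for all $j$, then inserting the renamed events of each $w_j$ between the corresponding $F_j$-events of $w$ gives a commonly marked word. The bounds follow by a search of the product automaton.
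  \qed\end{proof}

  These two lemmas result in Algorithm~\ref{alg}, in which \textsc{Empty}$(R_0,R,\mathcal F)$ is the test of Lemma~\ref{product} for a family $\mathcal F$ of alphabets. All languages passed to it are obtained from $G$ by changing the marked states.

  \begin{algorithm}[ht]
  \caption{Verification of decomposability of $K=L_m(G)$.}\label{alg}
    \begin{algorithmic}[1]
    \Function{IsDecomposable}{$G,\Delta$}
      \ForAll {blocks $B$ of $\Delta$}
        \If {$K$ is prefix-closed}
          \ForAll {$e\in E$}
            \State $R=\{v\mid ve\in K\}$
            \State \textbf{if not} \textsc{Empty}$(K\setminus R,\,R,\,\{F\in\Delta_B\mid e\in F\})$ \textbf{then return} false
          \EndFor
        \Else
          \State \textbf{if not} \textsc{Empty}$(E^*\setminus K,\,K,\,\Delta_B)$ \textbf{then return} false
        \EndIf
      \EndFor
      \State \Return true
    \EndFunction
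    \end{algorithmic}
  \end{algorithm}

  \begin{theorem}\label{upper}
    Let $\Delta$ be a distribution with parameters $\kappa$ and $\lambda$, and let $K$ be marked by a generator with $N$ states. After a preprocessing polynomial in the size of $\Delta$, Algorithm~\ref{alg} decides whether $K$ is $\Delta$-decomposable in time $O(n\kappa^2|E|N^{\kappa+1})$ if $K$ is not prefix-closed, and in time $O(n\lambda^2|E|^2N^{\lambda+1})$ if it is. A shortest witness has length at most $N^{\kappa+1}$ and $N^{\lambda+1}$, respectively. For fixed $\Delta$, the problem reduces in linear time to $\Int_{\kappa+1}$, and its prefix-closed case to $\Int_{\lambda+1}$.
  \end{theorem}
  \begin{proof}
    Correctness and the bounds follow from Lemmas~\ref{closed}, \ref{blocks}, and~\ref{product}. Note that a witness for $\Delta_B$ is a witness for $\Delta$. For fixed $\Delta$, the algorithm tests a constant number of intersections over a constant alphabet. Pad each of them with universal generators to exactly $\kappa+1$, respectively $\lambda+1$, generators. Merge them into one instance whose first letter selects the intersection, and encode the letters by binary words of equal length. The number of states grows by a constant factor.
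  \qed\end{proof}

\section{Transmission of bits in a block}\label{bits}
  Throughout this section, $n\ge3$ and $[n]$ does not split. We show that the components can simulate a synchronous protocol in which, at every step, one bit is sent to all components that share a prescribed event.

  Two events, possibly equal, are {\em adjacent\/} if they belong to a common alphabet $E_j$. A {\em walk\/} is a word whose consecutive letters are adjacent. A set of events is {\em connected\/} if it induces a connected subgraph of the adjacency graph.

  \begin{lemma}\label{connected}
    For every $i$, the set $E\setminus E_i$ is connected and meets every $E_j$, $j\neq i$. For every event $e$, the set $E\setminus\{e\}$ is connected and meets every $E_j$. The set $E$ is connected, and some event belongs to two alphabets.
  \end{lemma}
  \begin{proof}
    The sets $E_j\setminus E_i$, $j\neq i$, are nonempty, and each consists of pairwise adjacent events. Their intersection graph is connected because $[n]$ does not split at $i$. This proves the first claim.

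    Let $e\in E_i$. Some event $e'\neq e$ of $E_i$ belongs to another alphabet. Otherwise, $E_i\cap E_{[n]\setminus\{i\}}$ has at most one element and is therefore contained in some $E_j$, $j\neq i$, so that $[n]$ splits at $j$ into $\{i,j\}$ and $[n]\setminus\{i\}$. The event $e'$ is adjacent to all events of $E_i$ and to an event of $E\setminus E_i$. The remaining claims now follow from the first.
  \qed\end{proof}

  A {\em schedule\/} is an infinite sequence of {\em steps\/} $(e_r,s_r)$, $r\ge1$, where $s_r$ is a component, called the {\em sender}, and $e_r\in E_{s_r}$. By Lemma~\ref{connected}, we can choose an event $f_r\in E_{s_r}\setminus\{e_r\}$ and a walk
  \[
    d_r=f_r\,v_r\,f_r\,u_r
  \]
  of length $O(|E|)$ such that the set of events occurring in $f_rv_r$ is exactly $E\setminus\{e_r\}$, and $u_r$ ends with $e_{r+1}$. Indeed, traverse a spanning tree of $E\setminus\{e_r\}$ from $f_r$ back to $f_r$, and then go to $e_{r+1}$. We make this choice depend only on $(e_r,s_r,e_{r+1})$. Define
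  \[
    g_r(0)=d_r\,,\qquad g_r(1)=e_rd_r\,,\qquad \enc(y_1\cdots y_m)=g_1(y_1)\cdots g_m(y_m)\,.
  \]
  Every word $\enc(y)$, $y\in\{0,1\}^*$, is a walk. The words $g_r(0)$ and $g_r(1)$ begin with different letters, so $\enc$ is injective.

  The bit is the presence or absence of $e_r$. The tour $f_rv_rf_r$ tells every component that the decision has been made, and its return tells the sender that they all know.

  \begin{example}
    Let $E_1=\{a,b\}$, $E_2=\{b,c\}$, and $E_3=\{c,a\}$. For the step $(a,1)$ followed by a step with event $c$, we can take $g(0)=bcbc$ and $g(1)=abcbc$. Component 2 observes $bcbc$ in both cases. After the first $b$ of $g(0)$, component 3 does not know that $a$ has been skipped and would still allow it. However, component 1 blocks $a$ until the second $b$, and by then component 3 has observed $c$.
  $\hfill\diamond$\end{example}

  For binary words, write $y\sim_j y'$ if $|y|=|y'|$ and $y_r=y'_r$ whenever $e_r\in E_j$. We say that $j$ {\em sees\/} these steps $r$.

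  \begin{lemma}\label{decode}
    The words $P_j(g_r(0))$ and $P_j(g_r(1))$ are nonempty. They are equal if $e_r\notin E_j$. If $e_r\in E_j$, then $P_j(g_r(b))$ begins with $e_r$ if and only if $b=1$. Consequently, $P_j(\enc(y))=P_j(\enc(y'))$ if and only if $y\sim_j y'$, and if $P_j(\enc(y))$ is a prefix of $P_j(\enc(y'))$, then $y'$ has a prefix $y''\sim_j y$.
  \end{lemma}
  \begin{proof}
    The word $f_rv_r$ contains an event of $E_j$ and does not contain $e_r$. This gives the claims on $g_r$. Thus, the two projections at each step are either equal or begin with different letters, and the rest follows by induction on $|y|$.
  \qed\end{proof}

  The key property of the encoding is that the components enforce its format by themselves.

  \begin{lemma}\label{format}
    The language $T=\overline{\enc(\{0,1\}^*)}$ is $\Delta$-decomposable.
  \end{lemma}
  \begin{proof}
    Suppose that $we$, with $w\in T$, is a shortest witness. Write $w=\enc(y)z$, where $r=|y|+1$, $g_r(b)=zz'$, and $z'\neq\eps$, and choose $b=0$ if $z=\eps$. Since $we\notin T$, the word $z'$ does not begin with $e$, and if $z=\eps$, then $e\neq e_r$. For every $j\in\loc(e)$, we have $P_j(w)e\in P_j(T)$. By Lemma~\ref{decode}, there are bits $b_j,b_j',\ldots$ such that
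    \begin{equation}\label{allow}
      P_j(z)e\quad\text{is a prefix of}\quad P_j\bigl(g_r(b_j)\,g_{r+1}(b'_j)\cdots\bigr)\,.
    \end{equation}

    The walk $z'd_{r+1}$ contains all events, because $z'$ ends with $e_{r+1}$. Let $c\neq e$ be the letter that precedes the first occurrence of $e$ in it, and choose $j$ with $c,e\in E_j$. Then $P_j(z'g_{r+1}(0))$ begins with a letter other than $e$. So does $P_j(z'g_{r+1}(1))$, since the additional letter only repeats the last letter of $z'$. By~(\ref{allow}), therefore, $P_j(g_r(b_j))\neq P_j(g_r(b))$. Hence $e_r\in E_j$, $b_j\neq b$, and these two projections begin with different letters, which forces $P_j(z)=\eps$.

    If $b=1$, then $z$ is nonempty and begins with $e_r\in E_j$, which is impossible. Thus, $b=0$ and $b_j=1$, and~(\ref{allow}) gives $e=e_r$. It follows that $z\neq\eps$. As $f_rv_r$ contains an event of $E_j$ and $z$ does not, $z$ is a nonempty prefix of $f_rv_r$.

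    Now apply~(\ref{allow}) to the sender $s=s_r\in\loc(e)$. The word $P_s(z)$ begins with $f_r$, so $b_s=0$. Since $f_r\in E_s$, the letter that follows $P_s(z)$ in $P_s(d_r)$ comes from the prefix $f_rv_rf_r$. This prefix does not contain $e_r=e$, a contradiction.
  \qed\end{proof}

  Decomposability of encoded languages can now be read off the binary words.

  \begin{lemma}\label{marked}
    For $Z\subseteq\{0,1\}^*$, the language $\enc(Z)^\Delta$ consists of the words $\enc(y)$ such that for every $j\in[n]$ there is $y'\in Z$ with $y'\sim_j y$.
  \end{lemma}
  \begin{proof}
    By Lemma~\ref{decode}, it suffices to show that every $w\in\enc(Z)^\Delta$ is of the form $\enc(y)$. By Lemma~\ref{format}, $w\in T$, so $w=\enc(y)z$ for a proper prefix $z$ of some $g_r(b)$, $r=|y|+1$. Suppose that $z\neq\eps$, and let $E_j$ contain the last letter of $z$ and the next letter of $g_r(b)$. Then $P_j(z)$ is a nonempty proper prefix of $P_j(g_r(b))$. On the other hand, $P_j(w)\in P_j(\enc(Z))$, so by Lemma~\ref{decode} the word $P_j(z)$ begins with a whole word $P_j(g_r(b'))$. This word has the same first letter as $P_j(g_r(b))$ and hence equals it, a contradiction.
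  \qed\end{proof}

  Let $Y\subseteq\{0,1\}^*$ be nonempty and prefix-closed. Component $j$ {\em vetoes\/} the bit $b$ after $y$ if there is no $y'\sim_j y$ with $y'b\in Y$. A word $y\in Y$ is {\em critical\/} if $y1\notin Y$ and no $j\in\loc(e_{|y|+1})$ vetoes $1$ after $y$.

  \begin{lemma}\label{veto}
    Assume that whenever $y\in Y$ and $y0\notin Y$, the sender $s_{|y|+1}$ vetoes $0$ after $y$. Then $K=\overline{\enc(Y)}$ is $\Delta$-decomposable if and only if there is no critical word. Every shortest witness has the form $\enc(y)e_{|y|+1}$ with $y$ critical.
  \end{lemma}
  \begin{proof}
    Let $r=|y|+1$. Observe that $\enc(y)\in K$ if and only if $y\in Y$, and that, for a nonempty prefix $z$ of $g_r(b)$, $\enc(y)z\in K$ if and only if $yb\in Y$. If $y$ is critical, then $\enc(y)e_r$ is therefore a witness by Lemmas~\ref{closed} and~\ref{decode}.

    Conversely, let $we$, with $w\in K$, be a shortest witness. By Lemma~\ref{format}, $we\in T$. By the observation, $w=\enc(y)$ for some $y\in Y$, and $e$ is the first letter of $g_r(b)$ for some $b$ with $yb\notin Y$. Let $j=s_r$ if $b=0$, and let $j\in\loc(e_r)$ be arbitrary if $b=1$. In both cases, $e,e_r\in E_j$. Since $P_j(w)e\in P_j(K)$, Lemma~\ref{decode} gives $y'b'\in Y$ such that $y'\sim_j y$ and $P_j(g_r(b'))$ begins with $e$. Then $b'=b$, because each of these bits is $1$ exactly when $e=e_r$. Thus, $j$ does not veto $b$ after $y$. By the assumption, $b=1$, and $y$ is critical.
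  \qed\end{proof}

\section{Complexity of decomposability}\label{complexity}
  In this section, we first construct hard specifications for one block and then derive the results for general distributions.

\subsection{Hard specifications for one block}
  We still assume that $n\ge3$ and that $[n]$ does not split. Fix an event $a$ with $|\loc(a)|\ge2$, and number the components so that $a\in E_2$.

  Let $X$ be a connected set of events that meets $E_s$. A {\em broadcast over $X$ with origin $s$\/} is a sequence of $|X|$ steps whose events enumerate $X$, such that the first sender is $s$ and every later sender sees an earlier step of the same broadcast. It is obtained by a graph search of $X$ from an event of $E_s\cap X$. We say that the broadcast {\em carries\/} a bit if all its steps have this bit. By Lemma~\ref{connected}, the following schedule exists.
  \begin{enumerate}
    \item It begins with $n$ {\em initial broadcasts}. The $i$th is over $E\setminus E_i$. Its origin is $n$ if $i<n$, and $1$ if $i=n$. Component $j$ sees a step of this broadcast if and only if $j\neq i$.
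    \item It continues with infinitely many identical {\em rounds}. A round is a broadcast over $E$ with origin $1$, followed by the {\em test step\/} $(a,2)$.
  \end{enumerate}

  The initial broadcasts select a {\em scenario\/} from the family
  \[
    \mathcal S=\bigl\{\emptyset,\{1\},\{2\},\ldots,\{n\},\{1,n\}\bigr\}\,.
  \]
  The scenario $\{1,n\}$ is included because the origin of the last initial broadcast does not see the first one. For $S\in\mathcal S$ and binary words $x$ and $t$ of equal length, let $[S,x,t]$ be the binary word that covers the initial broadcasts and $|x|$ rounds as follows. The $i$th initial broadcast carries $1$ if $i\in S$ and $0$ otherwise. In round $p$, the broadcast carries $x_p$ and the test step has the bit $t_p$. Then
  \begin{equation}\label{view}
    [S,x,t]\sim_j[S',x',t']\iff S\setminus\{j\}=S'\setminus\{j\},\quad x=x',\quad\text{and } t=t'\text{ if } a\in E_j\,.
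  \end{equation}

  Let $I$ be either $[n]$ or $\loc(a)$. In both cases, $2\in I$ and $|I|\ge2$. Let $A_i$, $i\in I\cup\{0\}$, be generators over $\{0,1\}$ with $M$ states in total. We assign to every scenario $S$ a language $L_S$ by
  \[
    L_\emptyset=\{0,1\}^*\setminus L_m(A_0)0\,,\qquad L_{\{i\}}=L_m(A_i)0\cup\{0,1\}^*1\quad\text{for } i\in I\,,
  \]
  and $L_S=\{0,1\}^*$ for all other scenarios. Every $L_S$ contains all words ending with $1$, and
  \[
    D=\bigcap_{i\in I}L_{\{i\}}\setminus L_\emptyset=\Bigl(\,\bigcap_{i\in I\cup\{0\}}L_m(A_i)\Bigr)\,0\,.
  \]

  \begin{lemma}\label{scenarios}
    For $S\in\mathcal S$ and $x\in\{0,1\}^*$, the following are equivalent.
    \begin{enumerate}
      \item $x\notin L_S$, and for every $j\in I$ there is $S'\in\mathcal S$ with $S'\setminus\{j\}=S\setminus\{j\}$ and $x\in L_{S'}$.
      \item $S=\emptyset$ and $x\in D$.
    \end{enumerate}
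  \end{lemma}
  \begin{proof}
    If $S=\emptyset$, the candidates for $S'$ are $\emptyset$ and $\{j\}$, and the equivalence is immediate. If $S\neq\emptyset$ and $x\notin L_S$, then $S=\{i\}$ with $i\in I$. Choose $j\in I\setminus\{i\}$ so that $2\in\{i,j\}$. Since $2\notin\{1,n\}$, the set $\{i,j\}$ is not a scenario. The only candidate for $S'$ is then $S$, so both conditions fail.
  \qed\end{proof}

  \begin{theorem}\label{reduction}
    Let $n\ge3$, assume that $[n]$ does not split, and let $a$, $I$, $A_i$, and $D$ be as above. A generator with $O(|E|^2(n^2+M))$ states can be constructed whose marked language $K$ is $\Delta$-decomposable if and only if $D=\emptyset$. Every witness is at least as long as a shortest word of $D$. If $I=\loc(a)$, then $K$ can be chosen prefix-closed. If $I=[n]$, then $K$ can be chosen so that $\overline K$ is $\Delta$-decomposable. The construction takes polynomial time, and time $O(M)$ for fixed $\Delta$.
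  \end{theorem}
  \begin{proof}
    Let $Y$ be the set of prefixes of the words $[S,x,t]$ in which $t_p=1$ only if $x_1\cdots x_p\in L_S$. Let $Y_0$ be the set of prefixes of the words $[S,x,0^{|x|}]$. We first check that, in both sets, the bits possible at a step other than a test step depend only on the earlier steps seen by its sender.
    \begin{itemize}
      \item At a step of a broadcast other than the first, the only possible bit is that of an earlier step of the broadcast seen by the sender.
      \item At the first step of the $i$th initial broadcast, $i<n$, the bit $0$ is always possible. The bit $1$ is possible exactly when the broadcasts $1,\ldots,i-1$ carried $0$. The sender $n$ sees all of them.
      \item At the first step of the $n$th initial broadcast, the bit $0$ is always possible. The bit $1$ is possible exactly when the broadcasts $2,\ldots,n-1$ carried $0$. The sender $1$ sees all of them.
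      \item At the first step of a round, both bits are possible.
    \end{itemize}
    At these steps, the sender thus vetoes every impossible bit. At a test step, the bit $0$ is always possible. Hence Lemma~\ref{veto} applies to $Y$ and to $Y_0$, and a critical word must end just before a test step.

    For $I=\loc(a)$, let $K=\overline{\enc(Y)}$. Suppose that $y$ is critical, and write $y1=[S,x,t]$. Then $x\notin L_S$. No $j\in I$ vetoes $1$ after $y$, so by~(\ref{view}) the first condition of Lemma~\ref{scenarios} holds, and $x\in D$. Conversely, let $x\in D$. Then $x\neq\eps$, and we define $y$ by $y1=[\emptyset,x,0^{|x|-1}1]$. We have $y\in Y$ and $y1\notin Y$. For every $j\in I$, the word $[\{j\},x,0^{|x|-1}1]$ belongs to $Y$ and shows that $j$ does not veto $1$ after $y$. Thus, $y$ is critical. The claims on decomposability and on the length of witnesses follow from Lemma~\ref{veto}.

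    For $I=[n]$, let $K=\enc(Z)$, where $Z=\{[S,x,0^{|x|}]\mid S\in\mathcal S,\ x\in L_S\}$. Every $L_S$ contains all words ending with $1$, so $\overline Z=Y_0$. The set $Y_0$ has no critical word, because every component vetoes $1$ at a test step. By Lemma~\ref{veto}, $\overline K=\overline{\enc(Y_0)}$ is $\Delta$-decomposable, and in particular $K^\Delta\subseteq\overline K$. By Lemma~\ref{marked}, every word of $K^\Delta$ is therefore $\enc(y)$ for some $y\in Y_0$ that has the length of a word of $Z$, that is, $y=[S,x,0^{|x|}]$. By Lemma~\ref{marked} and~(\ref{view}), a word of this form is a witness exactly when the first condition of Lemma~\ref{scenarios} holds. The witnesses are thus precisely the words $\enc([\emptyset,x,0^{|x|}])$ with $x\in D$.

    It remains to construct the generator. The languages $L_S$ have generators with $O(n+M)$ states in total. A generator for $Y$ or $Z$ reads the initial broadcasts by a tree with $n+2$ branches of length at most $n|E|$. Afterwards, it stores $S$, the state of the generator of $L_S$, the position in the round, and the bit of the current broadcast. This gives $O(|E|(n^2+M))$ states, and each state other than the sink determines the triple $(e_r,s_r,e_{r+1})$ of the next step. Omit the sink and replace every transition labeled $b$ by a path labeled $g_r(b)$. The result is deterministic, since $g_r(0)$ and $g_r(1)$ begin with different letters. The inner states of the paths are marked in the case of $Y$ and non-marked in the case of $Z$.
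  \qed\end{proof}

\subsection{General distributions}
  Besides decomposability of $K$, we consider the requirement that both $K$ and $\overline K$ are decomposable. For $K\neq\emptyset$, it says that $K$ is marked by a nonblocking parallel composition of generators over the local alphabets.

  \begin{theorem}\label{main}
    Let $\Delta$ be a fixed cyclic distribution with parameters $\kappa$ and $\lambda$, and let the input be a generator marking a language $K$.
    \begin{enumerate}
      \item Deciding whether $K$ is $\Delta$-decomposable is linear-time equivalent to $\Int_{\kappa+1}$. So is deciding whether both $K$ and $\overline K$ are $\Delta$-decomposable.
      \item For prefix-closed $K$, deciding whether $K$ is $\Delta$-decomposable is linear-time equivalent to $\Int_{\lambda+1}$.
    \end{enumerate}
    The reductions from $\Int_{\kappa+1}$ and $\Int_{\lambda+1}$ run in polynomial time even if $\Delta$ is part of the input.
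  \end{theorem}
  \begin{proof}
    The reductions to intersection emptiness are given by Theorem~\ref{upper}. For the second problem of item 1, merge the instances for $K$ and for $\overline K$ in the same way.

    For the converse in item 1, take a block $B$ with $|B|=\kappa\ge3$, and apply Theorem~\ref{reduction} to the distribution $(E_i)_{i\in B}$ with $I=B$. For item 2, observe that a block with at least three components has an event shared by two of them, by Lemma~\ref{connected}, whereas a block with two components contributes at most $2$ to $\lambda$. Hence there are a block $B$ with $|B|\ge3$ and an event $a$ with $|\loc(a)\cap B|=\lambda\ge2$. Apply Theorem~\ref{reduction} to $(E_i)_{i\in B}$ with $I=\loc(a)\cap B$. In both cases, $K\subseteq E_B^*$, so by Lemma~\ref{blocks} the languages $K$ and $\overline K$ have the same witnesses for $\Delta$ as for $(E_i)_{i\in B}$.
  \qed\end{proof}

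  \begin{corollary}\label{seth}
    Assume SETH. For every cyclic distribution $\Delta$ and every $\eta>0$, $\Delta$-decomposability of $N$-state generators is decidable in time $O(N^{\kappa+1})$, but not in time $O(N^{\kappa+1-\eta})$. For prefix-closed languages, the same holds with $\lambda$ in place of $\kappa$.
  \end{corollary}
  \begin{proof}
    Combine Theorems~\ref{upper} and~\ref{main} with Lemma~\ref{known}.
  \qed\end{proof}

  The same exponents govern the length of counterexamples, and here no hypothesis is needed.

  \begin{corollary}\label{length}
    Let $\Delta$ be a fixed cyclic distribution. The maximum length of a shortest witness, over all generators with at most $N$ states, is $\Theta(N^{\kappa+1})$. For prefix-closed languages, it is $\Theta(N^{\lambda+1})$.
  \end{corollary}
  \begin{proof}
    The upper bounds are in Theorem~\ref{upper}. Let $k$ be $\kappa+1$ or $\lambda+1$. For $m\ge1$, the numbers $p_i=1+i\,k!\,m$, $i=1,\ldots,k$, are pairwise coprime, since a prime dividing two of them would divide $k!\,m$. Take $k$ generators, the $i$th of which marks the words of length $-1$ modulo $p_i$. A shortest common word has length $p_1\cdots p_k-1\ge m^k$. By Theorem~\ref{reduction}, the reduction in Theorem~\ref{main} yields a generator with $O(m)$ states that has a witness, but none shorter than $m^k$.
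  \qed\end{proof}

  Finally, let the input consist of a generator and of a distribution from a class $\mathcal C$. No assumption is made on the class.

  \begin{corollary}[Dichotomy]\label{dichotomy}
    If $\kappa$ is bounded on $\mathcal C$, then decomposability on $\mathcal C$ is decidable in polynomial time. If $\kappa$ is unbounded on $\mathcal C$, then it is not, unless ETH fails. If a distribution of $\mathcal C$ with $\kappa\ge m$ can be constructed in time polynomial in $m$, then the problem is PSPACE-complete. For prefix-closed languages, all three statements hold with $\lambda$ in place of $\kappa$.
  \end{corollary}
  \begin{proof}
    The first statement follows from Theorem~\ref{upper}. A polynomial algorithm for $\mathcal C$ gives, by Theorem~\ref{main}, one constant $c$ such that $\Int_{\kappa(\Delta)+1}$ is solvable in time $O(M^c)$ for every cyclic $\Delta\in\mathcal C$. Under ETH, $\kappa$ is then bounded by Lemma~\ref{known}. For the third statement, the products of Lemma~\ref{product} can be searched on the fly in polynomial space. Given $m\ge3$ generators, construct $\Delta\in\mathcal C$ with $\kappa\ge m$, add universal generators until there are $\kappa+1$, and apply Theorem~\ref{main}. The proof for $\lambda$ is the same, since $\lambda\ge3$ implies that the distribution is cyclic.
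  \qed\end{proof}

  \begin{example}
    On the rings of Example~\ref{ex1}, decomposability is PSPACE-complete, although each alphabet has two events, each event has two owners, and the communication graph has treewidth two. For prefix-closed languages on rings, the test is cubic in $N$ and polynomial in $n$, and the exponent three is optimal under SETH. If one new event, such as a clock tick, is shared by all components of the ring, then the prefix-closed case becomes PSPACE-complete as well.
  $\hfill\diamond$\end{example}

\section{Relationship of coobservability to decomposability}\label{coobs}
  In this section, we examine whether the savings obtained from blocks carry over to coobservability. Let $K\subseteq L\subseteq E^*$ be prefix-closed, and let supervisor $i$ observe $O_i\subseteq E$ and control $C_i\subseteq E$. The language $K$ is {\em coobservable\/} with respect to the plant $L$~\cite{RW92} if for all $w\in K$ and $a\in\bigcup_iC_i$ with $wa\in L\setminus K$, there is $i$ with $a\in C_i$ such that no word $v$ satisfies $va\in K$ and $P_{O_i}(v)=P_{O_i}(w)$. The input is one generator with two sets of marked states, one for $L$ and one for $K$.

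  For modular plants, the savings do carry over, by a known equivalence (cf.~\cite{WH91,RW92}). Let $L$ be $\Delta$-decomposable, let $O_i=E_i$, and let $C_i=E_i\cap C$ for a set $C$ of controllable events. Let $K$ be controllable, that is, $K(E\setminus C)\cap L\subseteq K$. By Lemma~\ref{closed}, a violation of coobservability is a witness. Conversely, a shortest witness $wa$ belongs to $K^\Delta\subseteq L$, so $a\in C$ and coobservability is violated. Thus, $K$ is coobservable if and only if it is $\Delta$-decomposable. The bounds in terms of $\lambda$ therefore apply, the lower ones already for $L=E^*$ and $C=E$.

  For arbitrary plants, blocks do not help. Let $\mu$ be the maximum, over all events $a$, of the number of distinct inclusion-maximal sets in $\{O_i\mid a\in C_i\}$. The following theorem refines the PSPACE-completeness result of~\cite{RYL03} to prescribed architectures.

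  \begin{theorem}\label{thmcoobs}
    Fix the sets $O_i$ and $C_i$, and assume that $|O_i|\ge2$ for all $i$ and that $\mu\ge2$. Then coobservability is linear-time equivalent to $\Int_{\mu+1}$. The reduction from $\Int_{\mu+1}$ is polynomial even if these sets are part of the input.
  \end{theorem}
  \begin{proof}
    For each controllable event $a$, apply Lemma~\ref{product} to $R_0=\{w\in K\mid wa\in L\setminus K\}$, to $R=\{v\mid va\in K\}$, and to the maximal sets $O_i$ with $a\in C_i$. Merge the instances as in Theorem~\ref{upper}.

    Conversely, let $O_1,\ldots,O_\mu$ be the distinct maximal sets for an event $a$, and let $A_0,\ldots,A_\mu$ be generators over $\{0,1\}$. Enumerate $E$ as $a_1,\ldots,a_m$ with $a_1=a$. Put $c_b=a_1^{b+1}\cdots a_m^{b+1}$ for $b=0,1,2$. Let $h_0=c_0$, and for $i\ge1$ let $h_i$ be obtained from $c_0$ by replacing every $a_p\notin O_i$ with $a_p^{i+1}$. For $x=x_1\cdots x_\ell\in\{0,1\}^*$, define
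    \[
      w(i,x)=h_i\,c_{x_1}\cdots c_{x_\ell}\,c_2\,.
    \]
    For any set $O$ of at least two events, the maximal runs of equal letters in $P_O(w(i,x))$ are exactly the powers of events of $O$ in these factors. Taking $O=E$ shows that no word $w(i,x)a$ is a prefix of another. Let $L$ be the prefix closure of $\{w(i,x)a\mid 0\le i\le\mu,\ x\in L_m(A_i)\}$, and let $K$ be $L$ without the words $w(0,x)a$. Both languages are prefix-closed. They are marked by one generator with $O(|E|(\mu^2+M))$ states, which identifies $i$ and then simulates $A_i$.

    Coobservability can be violated only by $w(0,x)$ and $a$, with $x\in L_m(A_0)$. It therefore suffices to prove, for $1\le j\le\mu$, that there is a word $v$ with $va\in K$ and $P_{O_j}(v)=P_{O_j}(w(0,x))$ if and only if $x\in L_m(A_j)$. If $x\in L_m(A_j)$, take $v=w(j,x)$. Conversely, such a word $v$ is a prefix of some $w(i,x')$ with $x'\in L_m(A_i)$. Compare the runs of the projections to $O_j$. The first $|O_j|$ runs show that $i=0$ or $O_j\subseteq O_i$, so $i\in\{0,j\}$. The first run of each later factor shows that $x'=x$. Hence $v$ contains the last $O_j$-event of $w(i,x)$. As $|O_j|\ge2$, this event comes after all occurrences of $a$ in $w(i,x)$. Since $va$ is a prefix of $w(i,x)a$, we get $v=w(i,x)$, and $va\in K$ excludes $i=0$. Thus, $x\in L_m(A_j)$.
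  \qed\end{proof}

  \begin{example}
    Let $O_i=C_i=\{a,b_i\}$ for $i\in[n]$. This is the architecture of conditional decomposability with the single coordinator event $a$, so $\kappa=2$ and decomposability is cubic. However, $\mu=n$. Coobservability with respect to an arbitrary plant is thus PSPACE-complete on these architectures, and its exponent for fixed $n$ is $n+1$ under SETH.
  $\hfill\diamond$\end{example}

\section{Conclusion}\label{conclusion}
  We have shown that, for every cyclic architecture, verifying decomposability of a language given by a generator is the same problem, up to linear-time reductions, as intersecting $\kappa+1$ automata, or $\lambda+1$ automata if the language is prefix-closed. Under ETH, this identifies all classes of architectures with a polynomial test. The efficiency of the test of conditional decomposability in~\cite{KMS12} is explained by the absence of large blocks. Sparse communication alone is not sufficient, as rings show. For a designer, this means that a coordinator need not take over all shared events to make the test polynomial. It is enough that the extended alphabets have blocks of bounded size.

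  Some cases are not covered. The equivalence is proved for $\kappa\ge3$, and we do not claim that the cubic bound is optimal for $\kappa=2$. Theorem~\ref{thmcoobs} excludes supervisors that observe fewer than two events. Finally, the specification is a single generator throughout. A classification for specifications that are themselves given as compositions of smaller generators is a natural next step.

\end{document}
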